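# Aligning Periodic Regression Functions by Shape: Generic Identifiability from Two Curves, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a curve has been deformed along both of its axes, can the deformation of time be recovered? How accurately? For one smooth curve with finitely many turning points, it cannot be recovered. Suppose instead that $p\ge2$ periodic curves undergo a common differentiable time warp, and that each undergoes its own unknown increasing transformation of the response. We show that the warp is identifiable for an open and dense set of curves with $\beta\ge3$ continuous derivatives. It is the only warp that makes all of the Heckman–Zamar rank correlations equal to one.

For these curves, given an equally spaced design, normal errors and known smoothness bounds, one estimator attains, up to a constant, the pointwise minimax risk of a statistician who knows the undeformed curves. The order of this risk lies between $n^{-\beta/(2\beta+1)}$ and $n^{-(\beta-1)/(2\beta+1)}$, and both ends occur. If the curves have one more derivative, a generic pair of unimodal curves gives the slower rate, while three or more sawtooth curves that rise at separate times give $n^{-(\beta-1)/(2\beta+1-\delta)}$. Here $\delta$ is the Hausdorff dimension of a Cantor set determined by the curves.

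**Keywords:** rank correlation, curve registration, amplitude and phase, minimax rate, Hausdorff dimension

## 1 Introduction

Two records of a periodic phenomenon usually differ both in timing and in magnitude. Consider the annual cycles of temperature and precipitation at two weather stations. The seasons may advance at different speeds at the two sites, and each variable may respond to them on a different, nonlinear scale. The same issue arises when two joint angles are followed through a gait cycle by uncalibrated sensors. One would like to know how much of the difference is due to timing.

This is the problem of separating phase from amplitude; see Marron, Ramsay, Sangalli and Srivastava (2015) for a review. Landmark methods (Kneip and Gasser, 1992) match finitely many features and interpolate between them. Guarantees for the whole warp typically restrict the amplitude severely. Härdle and Marron (1990) take both deformations to be parametric. For random curves, Chakraborty and Panaretos (2021) prove identifiability when the amplitude is a random multiple of one function, and give counterexamples of rank two. The multivariate model of Carroll and Müller (2023) allows one scalar amplitude factor for each component. Arias-Castro and Zheng (2020) use ranks to estimate the shift of a known template.

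Heckman and Zamar (1999) say that two functions have the same shape if one is a strictly increasing transformation of the other, and they characterize this by a rank correlation $\rho$ being equal to one. They leave open the analysis when time is transformed as well. They suggest aligning curves by searching for the smooth warp that maximizes $\rho$. Both deformations are then infinite dimensional, and it is not clear that the maximizer means anything.

We study this proposal for two vectors of periodic curves, $x=(x_1,\dots,x_p)$ and $y=(y_1,\dots,y_p)$, related by

$$y_k\circ h=g_k\circ x_k,\qquad k=1,\dots,p. \tag{1}$$

Here $h$ is an unknown time warp and the $g_k$'s are unknown strictly increasing functions. When $p=1$ and $x$ is smooth with nondegenerate turning points, (1) determines $h$ at only finitely many points. Our main finding is that when $p\ge2$ it generically determines all of $h$, whatever the number of modes. If the deformations are smooth, every value $h(t)$ can then be estimated at a rate at least as fast as the usual rate for locating a single peak (Müller, 1985).

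The reason is that ties survive both deformations. Start at a time $t$, move to another time at which $x_1$ has the same value, then to another at which $x_2$ has the same value, and so on. The warp must carry such sequences for $x$ to such sequences for $y$. With one curve the sequences stay in a finite set. With two they form a dynamical system, which typically has no differentiable symmetries.

Several ingredients come from elsewhere. For two unimodal curves the system is the "chess billiard" of John (1941), and our condition R1 is then the Morse–Smale condition used by Dyatlov, Wang and Zworski (2021) in their study of internal waves. The use of hyperbolic fixed points to rule out symmetries follows Kopell (1970). Closing orbits by means of a monotone parameter goes back at least to Peixoto (1962), and is combined with Sard's theorem in Lemma 2.7 of Dyatlov, Wang and Zworski. With several modes our system is many-valued and has singularities, so further arguments are needed. Our estimator localizes the minimax affine estimator of Donoho (1994). An earlier problem in which a circle map governs a minimax rate is boxcar deconvolution (Johnstone and Raimondo, 2004).

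Section 2 contains the identifiability results. The estimator is defined in Section 3, and its rates are given in Section 4. The longer proofs are in the Appendix.

## 2 Definition of Chains and Rigidity

Curves are functions on the circle $\mathbb T=\mathbb R/\mathbb Z$, and $|s-t|$ denotes distance on $\mathbb T$. Fix an integer $\beta\ge3$ and let $\|u\|_\beta=\max_{0\le j\le\beta}\|u^{(j)}\|_\infty$. The norm of a vector of functions is the largest norm of a component.

A curve is *Morse* if it is $C^\beta$ and its second derivative is nonzero wherever its first derivative vanishes. It then has finitely many *turning points*, which divide $\mathbb T$ into monotone *laps*. It is *unimodal* if it has exactly two turning points. A *warp* is an orientation-preserving $C^1$ diffeomorphism of $\mathbb T$, which we identify with a lift to $\mathbb R$.

For a continuous curve $u$ whose level sets have measure zero, the rank $r^u(t)$ is the Lebesgue measure of $\{s:u(s)<u(t)\}$. It is a continuous, strictly increasing function of $u(t)$, and is uniformly distributed. The rank correlation $\rho$ of two such curves is the correlation of their rank functions. So, for such curves, $h$ satisfies (1) for some $g_1,\dots,g_p$ exactly when $\rho(x_k,y_k\circ h)=1$ for all $k$.

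Let $x_1,\dots,x_p$ be Morse. A *chain* is a sequence $t_0,\dots,t_m$, $m\ge0$, with labels $k_1,\dots,k_m$, such that

$$x_{k_i}(t_{i-1})=x_{k_i}(t_i),\qquad x_{k_i}'(t_{i-1})\ne0,\qquad x_{k_i}'(t_i)\ne0 .$$

If $t_0$ is moved slightly, the rest of the chain moves with it. This defines the *chain map* $t_0\mapsto t_m$, a local $C^\beta$ diffeomorphism. Its derivative is the *gain*

$$\prod_{i=1}^m \frac{x_{k_i}'(t_{i-1})}{x_{k_i}'(t_i)} .$$

The *class* $[t]$ is the set of points joined to $t$ by chains. A point $a$ is *hyperbolic* if some chain from $a$ back to $a$ has gain other than $\pm1$.

**Definition.** The vector $x$ is *rigid* if its components are Morse, $x_1$ attains its maximum at a single point $t^*$, and

R1. the closure of every class contains a hyperbolic point;

R2. some hyperbolic point is a limit of distinct points of $[t^*]$.

Let $a$ be hyperbolic. After reversing or doubling its chain, we may suppose that the gain is $\lambda\in(0,1)$. A *basin* of $a$ is an open arc around $a$ on whose closure the chain map $S$ satisfies $0<S'<1$. On a basin there is a $C^\beta$ coordinate $\psi$ with

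$$\psi(a)=0,\qquad \psi\circ S=\lambda\psi. \tag{2}$$

This is the linearization theorem of Sternberg (1957); see Navas (2011, Section 3.6). One takes $\log\psi'=\sum_{j\ge0}\log(S'\circ S^j/\lambda)$.

**Theorem 1** *Suppose that the warp $h$ satisfies (1).*

a. *Let $p=1$ and let $x$ be Morse. For all but finitely many $t$, there is another warp $\tilde h$ satisfying (1), for some strictly increasing $\tilde g$, with $\tilde h(t)\ne h(t)$.*

b. *If $x$ is rigid, then $h$ is the only warp with $\rho(x_k,y_k\circ h)=1$ for all $k$. Hence each $g_k$ is also determined on the range of $x_k$.*

**Proof.** For part a, suppose that $x(t)$ is not a critical value. Let $G$ be the identity plus a small smooth bump, nonzero at $x(t)$ and supported away from the critical values. On each lap define $f$ by $x\circ f=G\circ x$. Then $f$ is a $C^\beta$ warp with $f(t)\neq t$, and we take $\tilde h=h\circ f$.

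For part b, let $\tilde h$ be a second solution and put $f=h^{-1}\circ\tilde h$. Then $x_k\circ f=G_k\circ x_k$ with $G_k$ strictly increasing. So $f$ fixes $t^*$ and permutes the turning points of each $x_k$. If a warp has a fixed point, all of its periodic points are fixed. Thus $f$ maps every lap to itself. Since $f$ also preserves ties, it fixes the whole class of any fixed point, and it commutes with the chain maps near these points.

Let $f(t)=t$. By R1, $f$ fixes a hyperbolic point $a$ in the closure of $[t]$. In the coordinate (2), $F=\psi\circ f\circ\psi^{-1}$ satisfies $F(\lambda u)=\lambda F(u)$ near zero. Therefore

$$F(u)=\lim_{m}\lambda^{-m}F(\lambda^mu)=F'(0)u.$$

Let $V$ be a chain map taking $t$ close to $a$. Near $t$, the coordinate $\phi=\psi\circ V$ satisfies $\phi\circ f=\kappa\phi$ for a constant $\kappa$.

At $t=t^*$, R2 lets us arrange that $\phi(t^*)\ne0$, so $\kappa=1$. Hence the interior $Z$ of the set of fixed points is not empty. If $t$ is in the closure of $Z$, then every neighbourhood of $t$ contains an interval of fixed points, so again $\kappa=1$ and $t\in Z$. Thus $Z$ is open and closed, and $f$ is the identity. ∎

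The next result shows that part b covers the typical case.

**Theorem 2** *If $p\ge2$, the rigid vectors form an open and dense subset of $C^\beta(\mathbb T)^p$.*

The proof is in the Appendix.

**Comments.**

1. Theorem 1b assumes nothing about the $g_k$'s except that they increase.

2. Theorem 1b justifies alignment by maximal rank correlation. Let $x$ be rigid, let $\hat x$ and $\hat y$ converge uniformly to $x$ and $y$, and let $\mathcal H$ be a $C^1$-compact set of warps containing $h$. Suppose that $h_n$ maximizes $\sum_k\rho(\hat x_k,\hat y_k\circ h_n)$ over $\mathcal H$, to within $o(1)$. Then $h_n\to h$. Indeed, ranks converge pointwise when curves converge uniformly to a limit with null level sets. So every limit point of $h_n$ makes all $p$ correlations equal to one.

3. By compactness, finitely many chains are enough to certify that a given $x$ is rigid.

**Example 1.** Let $x_1(t)=\cos2\pi t$ and $x_2(t)=\cos2\pi(t-\alpha)$. All gains are $\pm1$, so $x$ is not rigid. Suppose that $2q\alpha$ is an integer for some positive integer $q$. For small $b$, the warp $t+b\sin2\pi qt$ commutes with $t\mapsto-t$ and with $t\mapsto2\alpha-t$, and preserves both shapes. So some pairs must be excluded. If $\alpha$ is irrational, then $[t^*]$ is dense and the warp is unique. So rigidity is not necessary for identifiability.

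## 3 Estimation of $h$

For $n$ even, we observe

$$X_{ki}=x_k(i/n)+\epsilon_{ki},\qquad Y_{ki}=y_k(i/n)+\eta_{ki},\qquad k\le p,\ i\le n. \tag{3}$$

The errors are independent and normal, with mean zero and a common positive variance. Let $\Theta$ be the set of $\theta=(x,y,g,h)$, with each $g_k$ defined on $\mathbb R$, that satisfy (1) and

$$\|x\|_\beta,\ \|y\|_\beta,\ \|g_k-\mathrm{id}\|_\beta,\ \|h-\mathrm{id}\|_\beta\le L,\qquad g_k'\ge1/L,\quad h'\ge1/L .$$

The estimate is computed in two stages. First smooth the observations with odd $i$, using local polynomials of degree $\beta-1$ and bandwidth $n^{-1/(2\beta+1)}$. Call the results $\hat x$ and $\hat y$. Put $e_n=n^{-\beta/(2\beta+1)}\log n$ and

$$\hat\Theta=\{\theta\in\Theta:\ \|x-\hat x\|_\infty<e_n,\ \|y-\hat y\|_\infty<e_n\}.$$

By the usual bias and Gaussian tail bounds (Tsybakov, 2009, Section 1.6), $\hat\Theta$ contains the true parameter with probability $1-O(1/n)$, uniformly over $\Theta$.

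Next let $Z$ be the vector of observations with even $i$, and let $\mu(\theta)$ be its mean. For each $t$, choose a rational number $b$ and a rational vector $\ell$ that minimize, to within $1/n$,

$$Q(b,\ell)=\sup_{\theta\in\hat\Theta}|b+\ell\cdot\mu(\theta)-h(t)|+|\ell|. \tag{4}$$

The first term is a distance on $\mathbb T$, taken to be zero if $\hat\Theta$ is empty. The second is a Euclidean norm. Our estimate is

$$\hat h(t)=b+\ell\cdot Z \pmod 1.$$

It uses $\beta$ and $L$, but no information about the chains of $x$.

## 4 Asymptotic Results

Let $\Theta(x)$ be the set of parameters in $\Theta$ with a given $x$, and define

$$R_n(\tilde h,x)=\sup_{\theta\in\Theta(x)}\ \sup_t\ E|\tilde h(t)-h(t)|,\qquad R_n(x)=\inf_{\tilde h}R_n(\tilde h,x).$$

The infimum is over all estimators, including those that depend on $x$. Thus $R_n(x)$ is the minimax risk in the one-sample problem, where $x$ is known. Define also

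$$\omega_x(\varepsilon)=\sup\Big\{\|f-\mathrm{id}\|_\infty:\ \|x_k\circ f-G_k\circ x_k\|_{L^2}\le\varepsilon\ \text{ for all }k\Big\}, \tag{5}$$

where $f$ is a warp, $\|f-\mathrm{id}\|_\beta\le1/2$ and $\|G_k-\mathrm{id}\|_\beta\le1/2$.

Throughout this section $L$ exceeds a constant depending only on $\beta$ and $\|x\|_\beta$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $x$, $\beta$, $L$ and the error variance.

**Theorem 3** *For every rigid $x$, as $n\to\infty$,*

$$R_n(\hat h,x)\asymp R_n(x)\asymp\omega_x(n^{-1/2}),$$

*and*

$$n^{-\beta/(2\beta+1)}\lesssim R_n(x)\lesssim n^{-(\beta-1)/(2\beta+1)} .$$

So $\hat h$ attains the best possible rate at each rigid $x$ separately. To see which rates occur, call a unimodal curve a *sawtooth* if, at every level strictly between its extremes, it rises more steeply than it falls. Its *rising arc* is the closed lap on which it increases.

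**Theorem 4** *Suppose that $x$ has $\beta+1$ continuous derivatives.*

a. *If $x$ is rigid and every point begins a chain whose gain exceeds one in absolute value, then $R_n(x)\asymp n^{-\beta/(2\beta+1)}$.*

b. *If $x$ is a rigid pair of unimodal curves, then $R_n(x)\asymp n^{-(\beta-1)/(2\beta+1)}$.*

c. *If $x$ consists of $p\ge3$ sawtooth curves with disjoint rising arcs, then $x$ is rigid and*

$$R_n(x)\asymp n^{-(\beta-1)/(2\beta+1-\delta)},$$

*where $\delta$ is the Hausdorff dimension of the set $\Lambda$ of accumulation points of $[t^*]$.*

Both theorems are proven in the Appendix.

Here is an informal explanation of part c. Suppose that we change the warp by an amount $A$ inside a gap of $\Lambda$. To preserve ties, we must copy the change to every image of the gap under a chain map. On an image of length $r$ the copy has height $Ar$. Smoothness requires $Ar\lesssim r^\beta$, so the copying must stop when $A\asymp r^{\beta-1}$. About $r^{-\delta}$ images have this length, and each leaves a discrepancy of squared $L^2$ norm $r^{2\beta+1}$. The change becomes detectable when $nr^{2\beta+1-\delta}\asymp1$.

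**Example 2.** Take a periodic curve that rises linearly for a time $b<1/2$ and falls linearly for a time $1-b$. Round its corners slightly, so that it is a smooth sawtooth. For instance, near the peak use time $w+(1-2b)q(w)$ and a depth proportional to $q(w)$, where $q$ is an even mollification of $|w|$ with $q''(0)>0$. Let $x_k$ be its translate by $k/p$, with $p\ge3$.

If $b<1/p$, part c applies. The set $\Lambda$ is generated by affine maps of ratio $b/(1-b)$, with $p-1$ choices at each step, so

$$\delta=\frac{\log(p-1)}{\log\{(1-b)/b\}} .$$

This takes every value in $(0,1)$.

If $b>1/p$, the interiors of the rising arcs cover $\mathbb T$, and one step gives a gain exceeding one in absolute value. This property of the gains persists under small perturbations. By Theorem 2, part a then applies on a nonempty open set of curves.

## 5 Conclusions

For a generic vector of two or more smooth periodic curves, rank correlation separates a common time warp from arbitrary increasing transformations of the responses. Neither deformation needs a parametric form. The attainable accuracy depends on how the ties of the different curves interlock, and one estimator adapts to this.

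The results have limits. Periodicity guarantees that ties exist. On an interval, curves with positive derivative form an open set and carry no information about the interior of the warp, so Theorem 2 has no direct analogue there. An open dense set need not have full measure in a given parametric family, and we have not found the rates for identifiable vectors that are not rigid, such as those in Example 1. Our constants depend on $x$. Finally, we have not given an efficient algorithm for (4), and for the maximal rank correlation estimate we have shown only consistency.

## 6 Appendix

### Proof of Theorem 2

Let $U(x)$ be the set of $t$ such that the closure of $[t]$ contains a hyperbolic point. Equivalently, some chain leads from $t$ into a basin. The set $U(x)$ is a union of classes. Chains and basins persist under small perturbations, so $\{(t,x):t\in U(x)\}$ is open. By compactness, R1 is an open condition. Condition R2 says that a chain leads from $t^*$ to a point of a basin other than its fixed point. This is also open, and so rigidity is open.

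For density it suffices to take $p=2$, since Morse curves are dense and extra curves only add chains. We may also suppose that $\beta\ge4$, since $C^4$ is dense in $C^3$. Fix a Morse pair $x^0$.

Near any $t$, each curve $x_k$ has a *reflection*, meaning a decreasing local $C^2$ diffeomorphism $\sigma$ with $x_k\circ\sigma=x_k$. If $x_k'(t)\neq0$, periodicity provides a point at the same level with a slope of the opposite sign, and we use the chain map to that point. If $t$ is a turning point, write $x_k=x_k(t)\pm q^2$ with $q$ a $C^2$ local coordinate, and let $\sigma=q^{-1}\circ(-q)$. In both cases $\sigma(s)\in[s]$ for all $s$ near $t$.

Follow a reflection of $x_1$ by a reflection of $x_2$. By compactness we obtain finitely many closed arcs $D_i$, a small $\Delta>0$, and a neighbourhood $\mathcal N$ of $x^0$ with the following properties. Every arc of length at most $\Delta$ lies in the interior of some $D_i$. For $x\in\mathcal N$, such a composition $T_i$ is defined on a neighbourhood of $D_i$. It has positive derivative, depends continuously on $x$ in the $C^2$ norm, and satisfies $T_i(t)\in[t]$.

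A *product* is a nonempty composition of $T_i$'s, restricted to the compact set of points whose successive images lie in the corresponding $D_i$'s. A fixed point of a product is *good* if the derivative there is not one and no reflection along the way is applied at its own turning point. Good fixed points are hyperbolic.

For $x\in\mathcal N$ and small $\alpha$, let $x^\alpha=(x_1,x_2(\cdot-\alpha))$. A reflection $\sigma$ of $x_2$ becomes $\sigma(\cdot-\alpha)+\alpha$, whose derivative in $\alpha$ is $1-\sigma'>1$. Hence every product $S$ satisfies

$$\partial S/\partial\alpha\ge1. \tag{6}$$

*Step 1. For almost every small $\alpha$, all fixed points of all products for $x^\alpha$ are good.*

There are countably many products, so consider one. By (6), its fixed points $s$ lie locally on a $C^1$ graph $\alpha=\tau(s)$, and $S'(s)=1$ exactly when $\tau'(s)=0$. By Sard's theorem this happens only for a null set of $\alpha$.

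Suppose that a reflection of $x_1$ is applied at its turning point. That point does not depend on $\alpha$, and it is fixed by a cyclic rearrangement of the product. By (6), this occurs only for isolated $\alpha$. The same argument covers turning points of $x_2$ if we use the coordinate $t-\alpha$, which exchanges the roles of the two curves and reverses the sign in (6).

*Step 2. For each open arc $I$, the set of $x\in\mathcal N$ for which $I$ meets $U(x)$ is dense in $\mathcal N$.*

Fix $x$, a point $t\in I$, and a small closed interval $P_0$ of shifts around zero. Fix also a partition of $\mathbb T$ into finitely many closed cells of length at most $\Delta/2$. We construct nested intervals $P_j$ and functions $t_j(\alpha)$ such that $t_j(P_j)$ has length at most $\Delta$.

Start with $t_0\equiv t$. Given $t_j$, choose $D_i$ containing $t_j(P_j)$ in its interior, and let $t_{j+1}(\alpha)=T_i^\alpha(t_j(\alpha))$. This is increasing in $\alpha$. If $t_{j+1}(P_j)$ has length at most $\Delta$, put $P_{j+1}=P_j$. Otherwise it contains a cell, and we *cut* $P_j$ down to an interval $P_{j+1}$ that $t_{j+1}$ maps onto this cell.

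First suppose that there are finitely many cuts. Then eventually $P_j=[\alpha_0-b,\alpha_0+b]$ with $b>0$. Write $A_j=t_j(P_j)$. Choose $l<m$, beyond the last cut, so that corresponding endpoints of $A_l$ and $A_m$ differ by less than $b/2$. If $|\alpha-\alpha_0|\le b/2$, then by (6) each of our maps sends $A_j$ into $A_{j+1}$, at least $b/2$ away from both ends. So the product $S$ leading from step $l$ to step $m$ maps $A_l$ into itself. Choose such an $\alpha$ as in Step 1. Since $S$ is increasing, the iterates of $t_l(\alpha)$ converge to a fixed point, which is good. Thus $t\in U(x^\alpha)$.

Now suppose that there are infinitely many cuts. Then the same cell $C$ occurs at two steps $l<m$, and $t_l(P_m)\subset C=t_m(P_m)$. By the intermediate value theorem, $t_l(\alpha_0)=t_m(\alpha_0)=a$ for some $\alpha_0$. So $a$ is fixed by the product $S$ from step $l$ to step $m$. For $\alpha$ near $\alpha_0$, the first $l$ maps join every point of a fixed neighbourhood of $a$ to a point of $I$. It is therefore enough to produce a hyperbolic point near $a$.

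Let $\alpha=\tau(s)$ be the local graph of fixed points of $S$. If $\tau$ is not constant on any neighbourhood of $a$, its values fill intervals, and Step 1 gives a good fixed point near $a$.

Otherwise $S$ is the identity near $a$ when $\alpha=\alpha_0$. Let $s=s_0,s_1,\dots,s_{2N}=s$ be the images of $s$ under the successive reflections. Those with odd index are strictly decreasing in $s$, and the others are strictly increasing. So we can choose $s$ near $a$ such that no $s_i$ is a turning point and no $s_i$ with odd index equals $s$. Then $x_1'(s)$ appears in the numerator of the gain and not in the denominator. Perturb $x_1$ so as to change $x_1'(s)$ but not $x_1(s)$. Do this in a neighbourhood of $s$ containing no other point of the closed chain or of the chain from $I$. Both chains survive, and $s$ becomes hyperbolic.

*Step 3. Condition R1 holds on a dense subset of $\mathcal N$.*

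For a given product, goodness of all fixed points is an open condition on $x$, by compactness of its domain. The condition in Step 2 is also open. By Baire's theorem, there is a dense set of $x$ for which all fixed points of all products are good and $U(x)$ is dense. Take such an $x$, and suppose that $K=\mathbb T\setminus U(x)$ is not empty.

Since $K$ is compact and nowhere dense, it is covered by the interiors of finitely many disjoint closed arcs of length at most $\Delta$. Choose one $T_i$ on each arc, and extend these to a $C^2$ map $T$ of the circle. Then $T(K)\subset K$ and $T'>0$ on $K$. There is no periodic point in $K$, because it would be hyperbolic. Let $K_0\subset K$ be a minimal nonempty compact invariant set.

We use the following case of Theorem A of Mañé (1985); see also de Melo and van Strien (1993, Section III.5). *If $T$ is a $C^2$ map of the circle, and $K_0\ne\mathbb T$ is a compact invariant set containing no critical point and no periodic point, then $|(T^N)'|>2$ on $K_0$ for some $N$.*

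Choose $r>0$ so that, within distance $r$ of any $s\in K_0$, the map $T^N$ is a product with derivative above 2. It then has an inverse branch, taking $T^Ns$ to $s$, that is defined within distance $r$ of $T^Ns$ and has derivative below $1/2$.

Take $t\in K_0$ recurrent for $T^N$, and $m\ge2$ with $|T^{Nm}t-t|<r/2$. The composition of the $m$ inverse branches is a contraction of the closed arc of radius $r$ about $T^{Nm}t$ into itself. Its fixed point is fixed by a product, and so is hyperbolic. The iterates of $t$ under the contraction lie in $[t]$ and converge to that point. So $t\in U(x)$, a contradiction.

*Step 4. The remaining conditions.*

Since R1 is open, we may also arrange that $x_1$ has a single maximizer $t^*$. A chain leads from $t^*$ into the basin of some $a$. If it does not end at $a$, then R2 holds. If it does, perturb $x_1$ near $t^*$ so as to move the maximizer slightly. No step with label 1 begins or ends at $t^*$, so the maps of this chain and of the closed chain at $a$ are locally unchanged. The new maximizer is carried to a point of the basin other than $a$. ∎

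### Two lemmas

The proofs of Theorems 3 and 4 use an interpolation inequality and a quantitative form of Theorem 1b.

**Lemma 1** *Let $u$ be $C^\beta$ on an interval of length at least $r$, with $|u^{(\beta)}|\le M$. Then on that interval, for $j<\beta$,*

$$\|u^{(j)}\|_\infty\le Cr^{-j}(Mr^\beta+\|u\|_\infty),\qquad \|u\|_\infty\le C(Mr^\beta+r^{-1/2}\|u\|_{L^2}),$$

*where $C$ depends only on $\beta$.*

**Proof.** On each subinterval of length $r$, compare $u$ with a Taylor polynomial of degree $\beta-1$. Rescale to $[0,1]$, where all norms on such polynomials are equivalent. ∎

Given $f$ and $G_1,\dots,G_p$, write $e_k=x_k\circ f-G_k\circ x_k$. If $\sigma$ is the map of a single step with label $k$, then

$$x_k(f(\sigma t))-x_k(f(t))=e_k(\sigma t)-e_k(t). \tag{7}$$

**Lemma 2** *Let $x$ be rigid and $M\ge1$. Suppose that $f$ is a warp, that $\|f-\mathrm{id}\|_\beta$ and $\|G_k-\mathrm{id}\|_\beta$ are at most $M$, and that $f'$ and $G_k'$ are at least $1/M$. Then*

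$$\sup_t|f(t)-t|\le C\|e\|_\infty^{1-1/\beta},$$

*where $C$ depends only on $x$, $\beta$ and $M$.*

**Proof.** By the Arzelà–Ascoli theorem and Theorem 1b, $f$ tends to the identity as $\|e\|_\infty\to0$, uniformly over the stated class. So we may assume that $r=\|e\|_\infty^{1/\beta}$ is positive and small, and that $f$ is as close to the identity as we need.

The left side of (7) equals $x_k(f(\sigma t))-x_k(\sigma f(t))$, and $x_k'$ does not vanish near $\sigma t$. Composing finitely many steps gives

$$|f\circ V-V\circ f|\lesssim \|e\|_\infty \tag{8}$$

for any fixed chain map $V$, on any fixed compact arc in its domain.

At a hyperbolic point, let $F=\psi\circ f\circ\psi^{-1}$ on a fixed small interval $[-u_0,u_0]$, and let $D(u)=F(\lambda u)-\lambda F(u)$. By (8), $|D|\lesssim r^\beta$. By Lemma 1,

$$|(\lambda^j-\lambda)F^{(j)}(0)|=|D^{(j)}(0)|\lesssim r^{\beta-j},\qquad 0\le j<\beta.$$

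This bounds every Taylor coefficient except $\kappa=F'(0)$. Hence $|F(u)-\kappa u|\lesssim r^\beta$ for $|u|\le r$. Let $m$ be the smallest integer with $\lambda^mu_0\le r$. For $|u|\le u_0$,

$$|F(u)-\lambda^{-m}F(\lambda^mu)|\le\sum_{j<m}\lambda^{-j-1}|D(\lambda^ju)|\lesssim r^{\beta-1}.$$

Therefore $|F(u)-\kappa u|\lesssim r^{\beta-1}$ on all of $[-u_0,u_0]$.

By R1 and (8), the circle is covered by finitely many fixed open arcs, each with a fixed coordinate $\phi=\psi\circ V$, on which

$$|\phi\circ f-\kappa\phi|\lesssim r^{\beta-1}.$$

The value of $\kappa$ depends on the arc. By R2 we may include an arc around $t^*$ with $\phi(t^*)\ne0$.

Suppose that $|f(t)-t|\lesssim r^{\beta-1}$ at one specified point of an arc where $\phi\ne0$. Then $|\kappa-1|\lesssim r^{\beta-1}$, and the bound on $|f(t)-t|$ extends to the whole arc. Overlapping arcs share an interval, so the bound passes from arc to arc around the circle.

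It remains to start at $t^*$. By Lemma 1,

$$|x_1'(f(t^*))f'(t^*)|=|e_1'(t^*)|\lesssim r^{\beta-1}.$$

Since $x_1''(t^*)\ne0$, we get $|f(t^*)-t^*|\lesssim r^{\beta-1}$. ∎

### Proof of Theorem 3

*The modulus.* For any $(f,G)$ allowed in (5), Lemma 1 with $r=\varepsilon^{2/(2\beta+1)}$ and then Lemma 2 give

$$\|e\|_\infty\lesssim\varepsilon^{2\beta/(2\beta+1)},\qquad \omega_x(\varepsilon)\lesssim\varepsilon^{2(\beta-1)/(2\beta+1)}\le\varepsilon^{1/2} \tag{9}$$

for small $\varepsilon$. The last inequality uses $\beta\ge3$. Conversely, take $G_k=\mathrm{id}$, and let $f-\mathrm{id}$ be a bump of width $r$ whose height is a small multiple of $r^\beta$. This shows that $\omega_x(\varepsilon)\gtrsim\varepsilon^{2\beta/(2\beta+1)}$.

Write $\omega_n=\omega_x(n^{-1/2})$. We will use the fact that, for a function with bounded derivative, the $L^2$ norm differs by $O(1/n)$ from the root mean square over the design points, or over the even ones.

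*The lower bound.* Take $(f,G)$ allowed in $\omega_n$, with $\|f-\mathrm{id}\|_\infty\ge\omega_n/2$. For $L$ large enough, both

$$(x,\ G\circ x,\ G,\ \mathrm{id})\qquad\text{and}\qquad(x,\ x\circ f,\ \mathrm{id},\ f^{-1})$$

belong to $\Theta(x)$. Their mean vectors in (3) are a bounded Euclidean distance apart, so the total variation distance between the two distributions is bounded away from one. Their warps differ by at least $\omega_n/2$ at some point. Le Cam's two-point bound gives $R_n(x)\gtrsim\omega_n$.

*The upper bound.* Let $\theta=(x,y,g,h)$ be the true parameter. Condition on the odd observations, and suppose that $\theta\in\hat\Theta$. The conditional risk of $\hat h(t)$ is then at most a constant times $\inf Q+1/n$. The event $\theta\notin\hat\Theta$ contributes $O(1/n)$. So it is enough to show that $\inf Q\lesssim\omega_n$. We drop the subscript $k$.

Put $d_n=e_n^{1-1/\beta}$. Because $\beta\ge3$, we have $d_n^2=o(n^{-1/2})$. For $\tilde\theta\in\hat\Theta$, write $\tilde\theta-\theta=(\xi,\zeta,\gamma,w)$. Then $\|\xi\|_\infty$ and $\|\zeta\|_\infty$ are at most $2e_n$. By (1),

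$$x\circ h^{-1}\circ\tilde h=g^{-1}\circ\tilde g\circ x+O(e_n).$$

Lemma 2 gives $\|w\|_\infty\lesssim d_n$ for a suitable lift of $\tilde h$, and then (1) gives $\|\gamma\circ x\|_\infty\lesssim d_n$.

By Lemma 1, $\|\zeta'\|_\infty\lesssim d_n$, and $|\gamma'|\lesssim d_n^{1-1/\beta}$ on the range of $x$. Since $\gamma''$ is bounded, the last bound also holds within $2e_n$ of that range. Now expand $\tilde y\circ\tilde h=\tilde g\circ\tilde x$ about $\theta$. Since $e_nd_n^{1-1/\beta}\le d_n^2$, we get

$$(y'\circ h)\,w-\gamma\circ x=(g'\circ x)\,\xi-\zeta\circ h+O(d_n^2), \tag{10}$$

uniformly over $\mathbb T$ and $\hat\Theta$.

Let $\mathcal K$ be the convex hull of the differences $\pm(\tilde\theta-\theta)$. Relation (10) is linear, so it holds throughout $\mathcal K$. So do the bound $\|w\|_\infty\lesssim d_n$ and uniform bounds on the $C^\beta$ norms of all four components.

For an element of $\mathcal K$, let $m$ be the vector of values of $(\xi,\zeta)$ at the even design points, and define

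$$v=h^{-1}\circ(h+w)-\mathrm{id},\qquad \Gamma=g^{-1}\circ(g+\gamma)-\mathrm{id}.$$

These have bounded $C^\beta$ norms, and $|v|\asymp|w|$ pointwise. By (1),

$$g\circ x\circ(\mathrm{id}+v)-g\circ(\mathrm{id}+\Gamma)\circ x=y\circ(h+w)-y\circ h-\gamma\circ x .$$

Together with (10), this yields

$$\|x\circ(\mathrm{id}+v)-(\mathrm{id}+\Gamma)\circ x\|_{L^2}\lesssim n^{-1/2}(1+|m|).$$

Replacing $(v,\Gamma)$ by $(sv,s\Gamma)$, with $0<s\le1$, multiplies the function inside this norm by $s$, up to an error $O(sd_n^2)$. Take $s=c/(1+|m|)$ with $c$ a small constant. Then $(\mathrm{id}+sv,\mathrm{id}+s\Gamma)$ is allowed in $\omega_n$. It follows that, throughout $\mathcal K$,

$$|w(t)|\le A(1+|m|),\qquad\text{where } A\lesssim\omega_n .$$

The pairs $(m,w(t))$ thus form a symmetric convex set that misses the open convex set $\{(m,z):z>A(1+|m|)\}$. Separate the two sets by a hyperplane. It cannot be vertical, so it has the form $z=b_0+\ell\cdot m$. Since it lies below the second set, $b_0\le A$ and $|\ell|\le A$. By symmetry, $|w(t)-\ell\cdot m|\le A$ on $\mathcal K$. Hence

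$$Q\big(h(t)-\ell\cdot\mu(\theta),\ \ell\big)\le2A .$$

This completes the proof. ∎

### Proof of Theorem 4

By Theorem 3, it suffices to find the order of $\omega_x(\varepsilon)$ as $\varepsilon\to0$. Write $v=f-\mathrm{id}$.

*Part a.* Cover $\mathbb T$ by finitely many compact arcs, each having a chain map $V$ with $|V'|\ge\kappa>1$ on a slightly larger arc. By (8),

$$\kappa|v(t)|\le|V(f(t))-V(t)|\le|v(Vt)|+C\|e\|_\infty .$$

So $\|v\|_\infty\lesssim\|e\|_\infty$, and (9) gives the upper bound. The lower bound is in Theorem 3.

*Notation for parts b and c.* Let $\sigma_k$ be the involution of $\mathbb T$ that exchanges the two points at each level of $x_k$. It fixes the two turning points and is $C^{\beta+1}$ elsewhere. A *word* is a composition $V=\sigma_{k_m}\circ\cdots\circ\sigma_{k_1}$ with $k_i\ne k_{i+1}$. Its initial segments are $V_j=\sigma_{k_j}\circ\cdots\circ\sigma_{k_1}$. The class of $t$ consists of its images under all words, including the empty one. Put $\delta=0$ in part b, and in both parts define $r$ by

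$$r^{2\beta+1-\delta}=\varepsilon^2 .$$

We must show that $\omega_x(\varepsilon)\asymp r^{\beta-1}$.

We use a standard distortion bound. Let $V$ be a composition, on an arc $J$, of maps drawn from a finite family of contracting $C^{\beta+1}$ diffeomorphisms of compact arcs. Then on $J$

$$|V'|\asymp|V(J)|,\qquad|V^{(j)}|\lesssim|V(J)|\quad(1\le j\le\beta+1), \tag{11}$$

where $|V(J)|$ is the length of the image. To see this, write $\log|V'|$ as a sum over the factors. By induction on $j\le\beta$, the $j$th derivatives of the terms decrease geometrically along the sum.

*The structure in part c.* Let $I_k$ be the rising arcs. Let $J_k$ be the complement of a small open neighbourhood of $I_k$, the neighbourhoods having disjoint closures. Then $J_k$ contains the other rising arcs, $J_1\cup J_2=\mathbb T$, and $\sigma_k(J_k)$ lies in the interior of $I_k$. By the sawtooth property, $|\sigma_k'|\le\lambda<1$ on $J_k$.

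The map $\sigma_1\circ\sigma_2$ is a contraction of $J_2$ into the interior of $I_1$, so its fixed point $a$ is hyperbolic. Every class meets $J_2$, which gives R1. The point $t^*$ is an endpoint of $I_1$, so it lies in $J_2$ and differs from $a$. This gives R2.

For a nonempty word let $I_V=\sigma_{k_m}\circ\cdots\circ\sigma_{k_2}(I_{k_1})$, and write $|V|$ for its length. By (11), $|V'|\asymp|V|$ on $J_{k_1}$. Also

$$|V_j|\lesssim|V_{j+1}|\le\lambda|V_j|.$$

Any two arcs $I_V$ are nested or disjoint, and nested arcs shrink geometrically. So those with $|V|\in(s/2,s]$ overlap a bounded number of times, uniformly in $s$.

Every $I_V$ contains infinitely many points of $[t^*]$, and the arcs given by the words of any one length cover all but finitely many points of $[t^*]$. So $\Lambda$ consists of the points that lie in arcs $I_V$ for words of every length.

The map equal to $\sigma_k$ on $\Lambda\cap I_k$ is a smooth expanding Markov map of $\Lambda$, and it is mixing because $p\ge3$. For such a map there is an invariant probability measure $\nu$ with

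$$\nu(I_V)\asymp|V|^\delta, \tag{12}$$

where $\delta$ is the Hausdorff dimension of $\Lambda$ (Bowen, 1979; Ruelle, 1982; Pesin, 1997, Section 20).

We need two consequences. First, there are $O(s^{-\delta})$ words with $|V|\in(s/2,s]$. Second, invariance gives $\nu(I_V)=\sum_{k\ne k_m}\nu(I_{\sigma_k\circ V})$. So there is a random sequence $k_1,k_2,\dots$ whose initial words $W_j$ satisfy $P\{W_j=V\}=\nu(I_V)$ for each word $V$ of length $j$.

*The upper bound in part c.* Let $(f,G)$ be allowed in (5). Since $\delta\le1$, we have $\varepsilon\le r^\beta$. So (9) gives $\|v\|_\infty^2\lesssim r^\beta$ and $\|e\|_\infty\lesssim r^{\beta-1}$. Expanding the left side of (7),

$$|v(\sigma_kt)-\sigma_k'(t)v(t)|\lesssim|e_k(t)|+|e_k(\sigma_kt)|+r^\beta,\qquad t\in J_k. \tag{13}$$

Each point of $\Lambda$ equals $\sigma_kt$ for some $k$ and some $t\in\Lambda\cap J_k$. Hence $\max_\Lambda|v|\le\lambda\max_\Lambda|v|+Cr^{\beta-1}$, and so

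$$\max_\Lambda|v|\lesssim r^{\beta-1}. \tag{14}$$

To extend this bound to the gaps of $\Lambda$, we find a sequence of letters along which $e$ is small at every scale. Let $H(V)=\sum_k\int_{I_V}e_k^2$. By (12) and bounded overlap at each dyadic scale,

$$E\sum_{j\ge1:\,|W_j|\ge r}\Big(\frac r{|W_j|}\Big)^{1/2}\frac{H(W_j)}{|W_j|^{\delta}}\ \lesssim\sum_{V:\,|V|\ge r}\Big(\frac r{|V|}\Big)^{1/2}H(V)\ \lesssim\ \varepsilon^2 .$$

So, for any prescribed first letter $k_1$, there is a sequence for which the random sum is $O(\varepsilon^2)$. Fix such a sequence. While $|W_j|\ge r$, it satisfies $H(W_j)\lesssim r^{2\beta+1}(|W_j|/r)^{3/2}$. By Lemma 1,

$$|e_k|\lesssim r^\beta(|W_j|/r)^{3/4}\quad\text{on }I_{W_j},\text{ for every }k .$$

This also holds for $j=0$, if we put $I_{W_0}=\mathbb T$ and $|W_0|=1$.

Let $W=W_m$ be the last initial word with $|W_m|\ge r$, so that $|W|\asymp r$. For $t\in J_{k_1}$, apply (13) at $W_{j-1}(t)$, divide by $|W_j'(t)|$, and sum over $j$. This gives

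$$\Big|\frac{v(Wt)}{W'(t)}-v(t)\Big|\lesssim r^{\beta-1}\sum_{j=1}^m\Big(\frac r{|W_j|}\Big)^{1/4}\lesssim r^{\beta-1}. \tag{15}$$

Fix $\beta$ distinct points of the infinite set $\Lambda\cap J_{k_1}$. By (14) and (15), $|v|\lesssim r^\beta$ at their images under $W$. These images are separated by distances of order $r$, and they lie in the arc $W(J_{k_1})$, whose length is of order $r$. Since $\|v\|_\beta\le1/2$, Lagrange interpolation gives $|v|\lesssim r^\beta$ on the whole arc. Using (15) again, $|v|\lesssim r^{\beta-1}$ on $J_{k_1}$. Taking $k_1=1$ and $k_1=2$ covers the circle.

The upper bound in part b is contained in (9).

*The lower bounds.* We first find a closed arc $J$ with three properties.

(i) Its images under distinct words are disjoint, and they all avoid a neighbourhood of the turning points.

(ii) The bounds (11) hold on $J$ for all words.

(iii) The number of images with length in $(s/2,s]$ is $O(s^{-\delta})$.

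In part c, take any closed arc in $\bigcap_kJ_k$. Then $V(J)$ lies in $I_V$ and misses all of the smaller arcs nested in $I_V$. It also lies in $\sigma_{k_m}(J_{k_m})$. This gives (i), and (ii) and (iii) were shown above.

In part b, let $T=\sigma_1\circ\sigma_2$. After trivial and cancelling steps are removed, a closed chain is a word. This word cannot have odd length, because its middle step would then be taken at a turning point. So the chain of a hyperbolic point is a nonzero power of $T$. It runs through the whole class of the point, and each member of the class is an end of steps with both labels. Hence the class contains no turning point.

By R1, then, $T$ has periodic points. Each has a finite class, which by R1 contains a hyperbolic point. So every periodic orbit avoids the turning points and has multiplier different from one. The periodic points are therefore finite in number. Every other point converges geometrically to a periodic orbit under $T$, and likewise under $T^{-1}$.

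Choose a nonperiodic $t$ outside the countably many points that are in classes of turning points. No nonempty word fixes $t$, and long words carry a neighbourhood of $t$ close to the periodic points. So a small enough arc $J$ around $t$ satisfies (i). On $J$, every long word is an iterate of a contraction near a periodic point, preceded and followed by words of bounded length. This gives (ii), and it gives (iii) with $\delta=0$.

In either part, let $u$ be a nonzero smooth function supported in the interior of $J$, and let $c>0$ be small. Define

$$v(Vt)=c\,r^{\beta-1}V'(t)u(t),\qquad t\in J,$$

for each word $V$, including the empty one, with $|V(J)|\ge r$. Put $v=0$ elsewhere. By (11), $\|v\|_\beta\lesssim c$ and $\|v\|_\infty\asymp cr^{\beta-1}$.

Define $\gamma_k$ by requiring $\gamma_k\circ x_k=x_k'v$ on the falling lap of $x_k$, with $\gamma_k=0$ outside the range of $x_k$. Since $x$ is $C^{\beta+1}$ and $v$ vanishes near the turning points, $\|\gamma_k\|_\beta\lesssim c$. At a point $\sigma_kt$ of the rising lap,

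$$(x_k'v-\gamma_k\circ x_k)(\sigma_kt)=x_k'(\sigma_kt)\,\{v(\sigma_kt)-\sigma_k'(t)v(t)\}.$$

This vanishes unless $t$ lies in an image $V(J)$ such that exactly one of $V(J)$ and $\sigma_kV(J)$ has length at least $r$. Both lengths are then of order $r$. There are $O(r^{-\delta})$ such images, and on them the expression is $O(cr^\beta)$.

With $f=\mathrm{id}+v$ and $G_k=\mathrm{id}+\gamma_k$, we conclude that

$$\|x_k\circ f-G_k\circ x_k\|_{L^2}\lesssim c\,r^{\beta+(1-\delta)/2}+c^2r^{2\beta-2}\lesssim c\,\varepsilon ,$$

where the last step uses $\beta\ge3$. For $c$ small, $(f,G)$ is allowed in (5). Therefore $\omega_x(\varepsilon)\gtrsim r^{\beta-1}$. Setting $\varepsilon=n^{-1/2}$ gives the stated rates. ∎
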